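# Steiner bounds in parallel: a preconditioned volume method and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel complexity of the Steiner problem in graphs and of its multicommodity flow relaxation. The graph has $n$ vertices, $m$ edges, terminal set $T$ and polynomially bounded positive integer costs. We give a deterministic preconditioned volume method that returns feasible arc capacities and a Lagrangian bound within a factor $1+\varepsilon$ of each other. With unit-cost arithmetic, its depth is $Q=(\varepsilon^{-1}\log n)^{O(1)}$ and its work is $m\min\{|T|,2^{O(1/\varepsilon)}\}\,Q$. For fixed $\varepsilon$, we also compute in NC a Steiner tree within a factor $\ln 4+\varepsilon$ of the optimum. In contrast, evaluating the relaxation exactly is P-complete, even on unit-cost grid graphs with holes and only three terminals. Moreover, every nonempty rational polytope is projectively equivalent to the optimal set of a planar three-terminal instance.

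**Key words.** volume algorithm – Lagrangian relaxation – Steiner problems – parallel complexity

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n$ vertices, $m$ edges and integer costs $1\le c_e\le n^{O(1)}$. Let $T\subseteq V$ be a set of at least two terminals. Fix a source $s\in T$, put $T_0:=T\setminus\{s\}$, and let $E_d$ contain both orientations of each edge. The flow relaxation [8], [25] of the Steiner problem is

$$
\mathrm{LP}:=\left\{\begin{array}{lll}
\min\ \langle c,x\rangle\\
f^k \text{ is a unit flow from } s \text{ to } k, & k\in T_0, &\text{(a)}\\
0\le f^k_a\le x_a\le 1, & a\in E_d,\ k\in T_0 .
\end{array}\right. \tag{1}
$$

It is equivalent to the bidirected cut relaxation, whose integrality gap is at most $1.898$ [16].

Bahiense, Maculan and Sagastizábal [2] dualize (1)(a) and apply the Volume Algorithm (VA) of [3], along with two variants, RVA and BVA. Heuristics supply upper bounds. On most of their VLSI instances, which are grids with holes, the two bounds certify optimality. An iteration of these methods is a sweep over the arcs and is easy to parallelize. Their experience raises three questions:

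– how many successive sweeps does a good lower bound need, and must each one visit all $2m|T_0|$ flow variables?

– can a provably good tree be found in comparably few rounds?

– is the rectilinear case of (1) easier than general linear programming?

We answer them as follows. Here *work* is the total number of operations on a PRAM, and *depth* is the parallel time.

– *Lower bounds* (Theorem 1). After preconditioning, $(\varepsilon^{-1}\log n)^{O(1)}$ sweeps give a feasible $x$ and a Lagrangian bound within a factor $1+\varepsilon$. With unit-cost arithmetic and fixed $\varepsilon$, the depth is polylogarithmic and the work is $m\log^{O(1)}n$, for any number of terminals. The flows $f^k$ are not listed, since they can have far more nonzero entries than this.

– *Upper bounds* (Theorem 2). For fixed $\varepsilon$, a $(\ln4+\varepsilon)$-approximate Steiner tree can be computed in NC, that is, deterministically with polynomial work and polylogarithmic depth.

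– *Exact bounds* (Theorem 3 and Corollary 1). Evaluating (1) is P-complete for unit-cost grid graphs with three terminals. On general three-terminal graphs, linear feasibility problems embed with only a linear increase in size. Yet with three terminals the integer problem needs just three shortest path computations.

The preconditioning follows Sherman's approach to transshipment [21], with a multiscale basis built from sparse covers, as in [20]. Those papers treat one commodity. Fast multicommodity methods [22], [7] treat every commodity on the whole graph, which for (1) costs at least $m|T|$. Our additions are a truncation that keeps the multipliers sparse, and a repair step that makes the resulting capacities feasible. The averaging over scales in the repair step is in the spirit of Borchers and Du [4]. For the Held–Karp bound, nearly linear time was reached in [6], and polylogarithmic depth in [13].

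For upper bounds, the best earlier ratio in polylogarithmic depth that we know is the randomized $5/3+\varepsilon$ of Prömel and Steger [17]. The ratio $\ln4+\varepsilon$ is due to [5], and a sequential improvement has recently been announced [24]. We use the local search of Traub and Zenklusen [23], and show that a polylogarithmic number of simultaneous exchanges suffices.

Reductions from general linear programming are known for two-commodity flow [12], [9] and for several relaxations, including that of multiway cut [18]. We borrow from [12] the idea of forcing two commodities to agree on an arc. Here this is achieved with undirected costs alone, and in the plane.

Section 2 collects the tools. Section 3 builds the preconditioner, and Section 4 states and analyzes the method. Section 5 recovers a primal solution and bounds the complexity. Upper bounds are treated in Section 6, and rectilinear instances in Section 7. The results are theoretical: the constants are large, and we report no experiments.

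## 2. Duality, weights and distances

### 2.1. The dual function

A *cut* is a set $S\subseteq V\setminus\{s\}$ that meets $T_0$. Call $x\ge0$ *feasible* if the arcs entering each cut have total capacity at least $1$. By the max-flow min-cut theorem, $\min\{x,1\}$ then extends to a feasible point of (1).

For $g:V\to\mathbb R$ and $a=(i,j)$, write $\nabla_ag:=g(j)-g(i)$. For multipliers $\pi=(\pi^k)_{k\in T_0}$, with $\pi^k:V\to\mathbb R$, put

$$
\operatorname{val}(\pi):=\sum_k\big(\pi^k(k)-\pi^k(s)\big),\qquad \lambda_a(\pi):=\sum_k(\nabla_a\pi^k)^+ .
$$

Dualizing (1)(a) gives the function of [2, Section 7.2]:

$$
\theta(\pi)=\operatorname{val}(\pi)-\sum_{a\in E_d}\big(\lambda_a(\pi)-c_a\big)^+\le \mathrm{LP}. \tag{2}
$$

*Remark 1.* Some preconditioning is needed. Take a unit-cost path with three terminals, two of them at its ends, so that $\mathrm{LP}=n-1$. Started at $0$, the methods VA, RVA and BVA stay in the span of past supergradients. After $t$ oracle calls their multipliers therefore vanish beyond distance $t-1$ from $T$. Evaluate the Lagrangian at the path solution, with all arcs that miss this neighborhood deleted. This gives $\theta(\pi)\le6t$, so $\Omega(n)$ sweeps are needed to reach any fixed fraction of LP.

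### 2.2. Multiplicative weights

The following estimate is standard [1].

**Lemma 1.** *Let $0<\eta\le1/2$, $r\ge2$ and $\bar t\ge\eta^{-2}\ln r$. Given gains $\gamma_1,\dots,\gamma_{\bar t}\in[-1,1]^r$, let $p_t$ be the probability vector with $p_{t,j}$ proportional to $\prod_{t'<t}(1+\eta\gamma_{t',j})$. Then*

$$
\max_j\frac1{\bar t}\sum_t\gamma_{t,j}\le\frac1{\bar t}\sum_t\langle p_t,\gamma_t\rangle+2\eta .
$$

*Proof.* The final weights sum to at most $r\exp(\eta\sum_t\langle p_t,\gamma_t\rangle)$. The $j$th one is at least $\exp(\eta\sum_t\gamma_{t,j}-\eta^2\bar t)$. Take logarithms. □

### 2.3. Parallel distance computations

Let $d$ be the shortest path distance. We use two deterministic routines, each with work $m\log^{O(1)}n$ and depth $\log^{O(1)}n$.

**(F1)** [20]. Given $\emptyset\ne Z\subseteq V$, one obtains a forest joining each vertex $i$ to $Z$ by a path of cost at most $2d(i,Z)$. One also obtains a $1$-Lipschitz function $\psi$ with $\frac12d(\cdot,Z)\le\psi\le d(\cdot,Z)$.

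**(F2)** [19], [20]. There is $2\le\beta\le\log^{O(1)}n$ such that, given a radius $\rho$, one obtains at most $\beta$ families of disjoint *clusters*. Each cluster $C$ has a spanning tree rooted at a center $z_C$, with root paths of cost at most $\beta\rho$. Every ball of radius $\rho$ lies in some cluster.

The pointwise bound in (F1) follows from the approximate transshipment potentials of [20, Theorem 1.1]. Contract $Z$, compute distances $d\le\tilde d\le1.1d$ to $Z$, and put demand $1/\tilde d(i)$ at each vertex not yet served. A $1.1$-approximate potential vanishing on $Z$ is at least $\tilde d/2$ at half of these vertices. Take the maximum of $0$ and $O(\log n)$ such potentials.

**Lemma 2.** *With the same work and depth, one can compute a Steiner tree $F$ of cost $U\le4\,\mathrm{LP}$, and sets $T=N_0\supseteq N_1\supseteq\cdots$ with $N_\ell=\{s\}$ for $\ell\ge J:=\lceil\log_22U\rceil$. Letting $\ell(k):=\min\{\ell:k\notin N_\ell\}$ for $k\in T_0$, these satisfy:*

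*(i) $d(k,N_\ell)<2^\ell$ for all $k\in T$;*

*(ii) $\sum_{k\in T_0}2^{\ell(k)}\le4JU$;*

*(iii) each cut $S$ contains a terminal $k$ such that $S\cap N_\ell=\emptyset$ for all $\ell\ge\ell(k)$.*

*Proof.* We follow Mehlhorn [15], using the forest of (F1) for $Z=T$. Each edge between two of its trees defines a path between their roots. Take a minimum spanning tree of these connections, and let $F$ be the union of its paths.

The edges of a shortest path between terminals $k,k'$ define connections of cost at most $2d(k,k')$. By Kruskal's rule, $U$ is at most twice the cost of a minimum spanning tree of $(T,d)$. That cost is at most $2\,\mathrm{LP}$ [10].

Walk around $F$ from $s$. The first visits to the terminals occur at distinct integer times in $[0,2U)$. Let $N_\ell$ contain the first terminal of each interval $[i2^\ell,(i+1)2^\ell)$ that has one. This gives (i). At most $|N_{\ell-1}|-1\le2U/2^{\ell-1}$ terminals have $\ell(k)=\ell$, which gives (ii). For (iii), maximize $\ell(k)$ over $S\cap T$. □

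From now on, $\Delta$ denotes the function given by (F1) for $Z=T$. The *feeding path* from $N_\ell$ to $i$ is the path in the forest of (F1) for $Z=N_\ell$. By (i), its cost is at most

$$
4\Delta(i)+2^{\ell+1}. \tag{3}
$$

## 3. Towards a preconditioned method

Fix $\varepsilon\in(0,1]$, and put $h:=\lceil208/\varepsilon\rceil$, $\delta:=1/h$ and $L:=J+h$.

### 3.1. Partitions of unity

The clusters of scale $0$ are the singletons. Those of scale $\ell\in\{1,\dots,L\}$ come from (F2) with $\rho=2^\ell$. If $\ell\ge1$ and $2^\ell$ exceeds the total edge cost, we use the single cluster $V$ instead.

**Lemma 3.** *For each scale $\ell$ one can compute, within the bounds of (F1), functions $\varphi_C\ge0$ supported on the clusters $C$ of that scale such that*

$$
\sum_C\varphi_C\equiv1,\qquad \sum_C|\nabla_a\varphi_C|\le8\beta\,2^{-\ell}c_a\quad\text{for all }a\in E_d.
$$

*Proof.* For singletons, or the single cluster $V$, take indicator functions.

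Otherwise treat each family of disjoint clusters separately. Keep the edges inside its clusters and add a vertex $z$. Join $i\in C$ to $z$ at a cost equal to the smaller of $2^\ell$ and the cost of the cheapest edge from $i$ out of $C$. Apply (F1) with $Z=\{z\}$, and let $\psi_C$ be the result on $C$, extended by zero.

Each $\psi_C$ is $1$-Lipschitz on $G$, and the covering property gives $\Psi:=\sum_C\psi_C\ge2^{\ell-1}$. Put $\varphi_C:=\psi_C/\Psi$. At most $2\beta$ clusters meet the ends of $a$, so

$$
\sum_C|\nabla_a\varphi_C|\le\frac{2}{2^{\ell-1}}\sum_C|\nabla_a\psi_C|\le8\beta\,2^{-\ell}c_a.\qquad\square
$$

### 3.2. Atoms

An *atom* $\alpha$ of scale $\ell$ consists of a function $\varphi_\alpha$ and a walk $P_\alpha$. There are two kinds.

– An *inner* atom is given by intersecting clusters $C,C'$ of scales $\ell,\ell+1$. Here $\varphi_\alpha:=\varphi_C\varphi_{C'}$. The walk goes from $z_{C'}$ to $z_C$ along the two cluster trees, through a common vertex.

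– A *top* atom is given by a cluster $C$ of scale $\ell$ with $\Delta(z_C)<2^\ell$. Here $\varphi_\alpha:=\varphi_C$. The walk is the feeding path from $N_\ell$ to $z_C$.

By (F2) and (3), $P_\alpha$ costs at most $\rho_\alpha:=3\beta2^\ell$. Put $W_\alpha:=\rho_\alpha\varphi_\alpha$.

Commodity $k$ will use only the set $\mathcal A_k$ consisting of the inner atoms of scale less than $\ell(k)+h$ and the top atoms of scale $\ell(k)+h$. We write $g[P]$ for the value of $g$ at the end of a walk $P$ minus its value at the start.

**Proposition 1.** *Let $\Lambda:=60\beta^2(L+1)$. Then:*

*(i) $\sum_\alpha|\nabla_aW_\alpha|\le\Lambda c_a$, and at most $\Lambda$ atoms are nonzero at any vertex;*

*(ii) $\sum_{\alpha\in\mathcal A_k}W_\alpha\le6\beta2^{\ell(k)+h}$ everywhere;*

*(iii) if $g$ vanishes on $N_{\ell(k)+h}$ and wherever $\Delta\ge2^{\ell(k)+h}$, then $g=\sum_{\alpha\in\mathcal A_k}g[P_\alpha]\,\varphi_\alpha$.*

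*Proof.* [(i)] We have
$$\sum_{C,C'}|\nabla_a(\varphi_C\varphi_{C'})|\le\sum_C|\nabla_a\varphi_C|+\sum_{C'}|\nabla_a\varphi_{C'}|.$$
By Lemma 3, the inner atoms of one scale thus contribute at most $36\beta^2c_a$, and the top atoms at most $24\beta^2c_a$. At most $\beta^2+\beta$ atoms per scale are nonzero at a vertex.

[(ii)] The functions $\varphi_\alpha$ of one kind and one scale sum to at most $1$. Add over the scales.

[(iii)] Let $I_\ell g:=\sum_Cg(z_C)\varphi_C$, summed over the clusters of scale $\ell$. Then $I_0g=g$, and

$$
I_\ell g-I_{\ell+1}g=\sum_{C,C'}\big(g(z_C)-g(z_{C'})\big)\varphi_C\varphi_{C'}.
$$

Sum over $\ell<\ell(k)+h$. By the assumptions on $g$, the remainder $I_{\ell(k)+h}\,g$ equals the contribution of the top atoms. □

## 4. A preconditioned volume method

### 4.1. The algorithm PVA

The input includes a budget $0<B\le U$. Set

$$
\eta:=\delta/\Lambda,\qquad\bar t:=\lceil\eta^{-2}\ln2m\rceil,\qquad\tau_k:=\delta\,2^{\ell(k)}/(8J).
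$$

STEP 0. Give each arc the weight $1$.

STEP 1. Normalize the arc weights to a probability vector $p$, and set $x_a:=Bp_a/c_a$. Reset $\omega^+_{\alpha k}:=\omega^-_{\alpha k}:=1$ for all $\alpha,k$, and compute

$$
D_\alpha:=\sum_{a\in E_d}x_a|\nabla_aW_\alpha|+\sum_{e\in F}|\nabla_eW_\alpha| .
$$

STEP 2. Define

$$
y_{\alpha k}:=\frac{\omega^+_{\alpha k}-\omega^-_{\alpha k}}{\sum_{k'\in T_0}(\omega^+_{\alpha k'}+\omega^-_{\alpha k'})},\qquad
\pi^k:=\sum_{\alpha\in\mathcal A_k}y_{\alpha k}W_\alpha .
$$

Compute the truncated multipliers $\tilde\pi^k:=\operatorname{sign}(\pi^k)\,(|\pi^k|-\tau_k)^+$.

STEP 3. If

$$
\operatorname{val}(\tilde\pi)-\langle x,\lambda(\tilde\pi)\rangle>2\delta U, \tag{4}
$$

make a *serious step*. Record $\tilde\pi$, and multiply the weight of each arc $a$ by $1+\eta\lambda_a(\tilde\pi)/(\Lambda c_a)$. Stop if this is the $\bar t$th serious step, and otherwise go to Step 1.

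STEP 4. If (4) fails, make a *null step*. Put $f^k_a:=x_a$ when $\nabla_a\tilde\pi^k>0$, and $f^k_a:=0$ otherwise. Let $v^k$ be the residual of (1)(a), so that for every $g$

$$
\langle v^k,g\rangle=g(k)-g(s)-\sum_af^k_a\nabla_ag. \tag{5}
$$

For $\alpha\in\mathcal A_k$ with $D_\alpha>0$, multiply $\omega^\pm_{\alpha k}$ by $1\pm\eta\langle v^k,W_\alpha\rangle/D_\alpha$. Stop if this is the $\bar t$th consecutive null step, and otherwise go to Step 2. □

There are at most $\bar t^{\,2}$ iterations. As in VA, subproblems are solved by inspection and their solutions are averaged. Unlike in VA, the object held fixed during null steps is the capacity vector $x$.

Truncation is a nondecreasing $1$-Lipschitz map of the real line. Hence $\nabla_a\tilde\pi^k$ lies between $0$ and $\nabla_a\pi^k$. Since $\sum_k|y_{\alpha k}|\le1$, Proposition 1(i) gives $\lambda_a(\tilde\pi)\le\Lambda c_a$. Also $|\langle v^k,W_\alpha\rangle|\le D_\alpha$, because $F$ joins $s$ to $k$. Lemma 1 therefore applies to both kinds of update.

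### 4.2. Convergence properties

We consider the two ways of stopping in turn.

**Lemma 4.** *Suppose PVA stops in Step 3, and let $\bar\pi$ be the average of the recorded multipliers. Then $\pi^\star:=B\bar\pi/\operatorname{val}(\bar\pi)$ satisfies $\lambda(\pi^\star)\le c$ and $\theta(\pi^\star)=B$.*

*Proof.* By (4), $\operatorname{val}(\bar\pi)>0$. Index the serious steps by $t$. Convexity of $\lambda_a$, Lemma 1, (4) and $B\le U$ give

$$
\frac{\lambda_a(\bar\pi)}{c_a}\le\frac1{\bar t}\sum_t\frac{\langle x_t,\lambda(\tilde\pi_t)\rangle}{B}+2\delta
\le\frac{\operatorname{val}(\bar\pi)-2\delta U}{B}+2\delta\le\frac{\operatorname{val}(\bar\pi)}B .
$$

Now use (2). □

**Lemma 5.** *Suppose PVA stops in Step 4. Let $w^k$ be the average of $v^k$ over the last $\bar t$ steps, and let $r_\alpha:=\max\{|\langle w^k,W_\alpha\rangle|:\ k\in T_0,\ \alpha\in\mathcal A_k\}$, with $\max\emptyset:=0$. Then $\sum_\alpha r_\alpha\le7\delta U$.*

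*Proof.* By Lemma 2(ii), $\operatorname{val}(\pi)-\operatorname{val}(\tilde\pi)\le2\sum_k\tau_k\le\delta U$. Wherever $f^k_a>0$, we have $\nabla_a\pi^k\ge\nabla_a\tilde\pi^k>0$. So at each null step

$$
\sum_k\langle v^k,\pi^k\rangle\le\operatorname{val}(\tilde\pi)+\delta U-\langle x,\lambda(\tilde\pi)\rangle\le3\delta U. \tag{6}
$$

Apply Lemma 1 to the $2|T_0|\le2m$ weights of an atom $\alpha$, with zero gain when $\alpha\notin\mathcal A_k$. It shows that $r_\alpha$ is at most $2\eta D_\alpha$ plus the average of

$$\sum_{k:\,\alpha\in\mathcal A_k}y_{\alpha k}\langle v^k,W_\alpha\rangle .$$

This also holds trivially when $D_\alpha=0$. Sum over $\alpha$, and use (6) and $\sum_\alpha D_\alpha\le\Lambda(B+U)\le2\Lambda U$. □

## 5. Primal recovery and complexity

### 5.1. Repairing the capacities

Lemma 5 controls commodity $k$ only up to scale $\ell(k)+h$, so the averaged flow of $k$ need not come from $s$. Nevertheless a small amount of extra capacity makes $x$ feasible.

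**Proposition 2.** *Suppose PVA stops in Step 4 with capacities $x$. By adding capacity along the walks $P_\alpha$ and along feeding paths, one obtains a feasible $x''$ with*

$$
\langle c,x''\rangle\le(1+10\delta)(B+14\delta U).
$$

*Proof.* Form $x'$ by adding $r_\alpha/\rho_\alpha$ in both directions along each $P_\alpha$, counting repeated edges with multiplicity. By Lemma 5, $\langle c,x'\rangle\le B+14\delta U$.

Let $g$ be as in Proposition 1(iii). Then

$$
\langle w^k,g\rangle\le\sum_{\alpha\in\mathcal A_k}\frac{r_\alpha}{\rho_\alpha}\,|g[P_\alpha]|\le\sum_a(x'_a-x_a)(\nabla_ag)^+ .
$$

The averaged flow of $k$ lies between $0$ and $x$. Averaging (5) therefore gives

$$
g(k)-g(s)\le\sum_ax'_a(\nabla_ag)^+ . \tag{7}
$$

Next, for $0\le\ell<L$, let $\kappa_\ell:=\min\{1,(2-2^{-\ell}\Delta)^+\}$. For each such $\ell$ and each arc $a=(i,j)$, add the amount

$$
\delta\,x'_a(\nabla_a\kappa_\ell)^+ \tag{8}
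$$

along the feeding path from $N_\ell$ to $j$. Call the result $x''$.

If (8) is positive, then $\Delta(j)<2^{\ell+1}$, and by (3) the path costs at most $10\cdot2^\ell$. The function $\kappa_\ell$ varies only while $\Delta$ runs through $[2^\ell,2^{\ell+1}]$. Hence

$$\sum_\ell2^\ell|\nabla_a\kappa_\ell|\le|\nabla_a\Delta|\le c_a ,$$

and the additions (8) cost at most $10\delta\langle c,x'\rangle$ in total.

It remains to check feasibility. Let $S$ be a cut, take $k$ from Lemma 2(iii), and put

$$
g:=\mathbf 1_S\cdot\delta\sum_{\ell=\ell(k)}^{\ell(k)+h-1}\kappa_\ell .
$$

This function satisfies the assumptions of Proposition 1(iii), with $0\le g\le1$, $g(k)=1$ and $g(s)=0$. By (7),

$$
1\le\sum_{a\text{ enters }S}x'_a+\sum_{\ell=\ell(k)}^{\ell(k)+h-1}\ \sum_{a=(i,j):\,j\in S}\delta\,x'_a(\nabla_a\kappa_\ell)^+ .
$$

Each term of the double sum was added along a path that starts in $N_\ell$, hence outside $S$, and ends in $S$. So the $x''$-capacity entering $S$ is at least $1$. □

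### 5.2. Work and depth

We write $Q$ for any factor of the form $(\varepsilon^{-1}\log n)^{O(1)}$, with an absolute exponent. Arithmetic operations have unit cost.

**Lemma 6.** *PVA and the constructions in Lemma 4 and Proposition 2 can be carried out in depth $Q$ and work $m\min\{|T|,2^h\}\,Q$.*

*Proof.* The untruncated multipliers are never formed. We store only the weights $\omega^\pm_{\alpha k}$ that have been modified. The others have $y_{\alpha k}=0$ and enter the denominator only through their number.

Put $K:=48\beta J2^h/\delta$. If $|\pi^k(i)|>\tau_k$, then by Proposition 1(ii) some atom with $W_\alpha(i)>0$ has $|y_{\alpha k}|>1/K$. Each atom has fewer than $K$ such commodities. By Proposition 1(i), we can thus list at each vertex at most $\Lambda\min\{K,|T|\}$ candidates, which include every $k$ with $\tilde\pi^k(i)\ne0$. Evaluating a candidate takes at most $\Lambda$ lookups.

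A nonzero $f^k_a$ requires $k$ to be a candidate at an end of $a$, and it affects at most $2\Lambda$ atoms. The terms $W_\alpha(k)-W_\alpha(s)$ affect at most $2\Lambda|T|$ pairs $(\alpha,k)$ in all. So each iteration creates at most $m\min\{|T|,2^h\}Q$ records, and these are combined by sorting and prefix sums. There are at most $\bar t^{\,2}\le Q$ iterations.

In Proposition 2, all additions are along root paths of cluster trees or of the forests of (F1). They are computed by subtree sums. □

**Theorem 1.** *Let the costs be polynomially bounded positive integers, and let $\varepsilon\in(0,1]$. A deterministic algorithm returns a feasible $x$, and multipliers $\pi$ listed by their nonzero entries, such that*

$$
\theta(\pi)\le\mathrm{LP}\le\langle c,x\rangle\le(1+\varepsilon)\,\theta(\pi).
$$

*On a PRAM with unit-cost arithmetic, it has depth $Q=(\varepsilon^{-1}\log n)^{O(1)}$ and work $m\min\{|T|,2^{O(1/\varepsilon)}\}\,Q$.*

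*Proof.* Build the atoms, and run PVA for the budgets $\delta U,2\delta U,\dots,U$. Let $B_0$ be the largest budget for which it stops in Step 3, and take $\pi$ from Lemma 4. If there is no such budget, take $B_0=0$ and $\pi=0$. In both cases $\theta(\pi)=B_0$.

If $B_0=U$, return the tree $F$ directed away from $s$. Otherwise apply Proposition 2 to the budget $B_0+\delta U$. Since $\delta\le1/208$ and $U\le4\,\mathrm{LP}$, the resulting feasible $x$ satisfies

$$
\langle c,x\rangle\le(1+10\delta)(B_0+15\delta U)\le B_0+26\delta U\le B_0+\tfrac\varepsilon2\langle c,x\rangle .
$$

Hence $\langle c,x\rangle\le(1+\varepsilon)B_0$. Lemmas 2, 3 and 6 give the complexity. □

## 6. Upper bounds

Let OPT be the cost of an optimal Steiner tree. In this section $\delta\in(0,1/4)$ is a constant and $q:=2^{\lceil1/\delta\rceil}$.

### 6.1. Witness trees

Let $X\subseteq T$ with $2\le|X|\le q$. A *component* on $X$ consists of two trees:

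– a tree in the metric $d$, with at most $2q$ vertices, that contains $X$ and has all its leaves in $X$; its edges are called *links*;

– a spanning tree on $X$, whose edges are called *witnesses*.

A link $e$, of length $d_e$, is witnessed by the $n_e\ge1$ witnesses whose ends it separates. The *potential* of the component is $\sum_eH(n_e)d_e$, where $H$ is the harmonic number. Let $\phi(X)$ be the least potential of a component on $X$, and let $\operatorname{smt}(X)$ be the least cost of a tree connecting $X$. We use two known results.

**(F3)** [5], [23]. $\phi(X)\le\ln4\cdot\operatorname{smt}(X)$.

**(F4)** [4]. There are sets $X_1,X_2,\dots$ of size at most $q$, forming a connected hypergraph on $T$, with $\sum_i\operatorname{smt}(X_i)\le(1+\delta)\mathrm{OPT}$.

As in [23], a *state* is a spanning tree $\mathcal S$ on $T$ together with a multiset of links. Each link $e$ has $n_e\in\{1,\dots,q-1\}$ witnesses in $\mathcal S$, and the links witnessed by an edge of $\mathcal S$ connect its ends. The cost $Z:=\sum d_e$ and the potential $\Phi:=\sum H(n_e)d_e$ of a state satisfy $\mathrm{OPT}\le Z\le\Phi$.

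Give each edge of $\mathcal S$ the weight $\sum d_e/n_e$, summed over the links it witnesses. These weights are at least $1/q$ and add up to $Z$. Deleting witnesses, and then the links left without any, lowers $\Phi$ by at least the deleted weight.

We start from a minimum spanning tree of $(T,d)$, each edge being its own link and witness. Then $\Phi_0\le2\,\mathrm{OPT}$. No later step will increase $\Phi$.

### 6.2. Simultaneous exchanges

For $\sigma>0$, let $K_\sigma(k)$ be the set of terminals joined to $k$ in $\mathcal S$ by edges of weight less than $\sigma$.

A *pattern* is a sequence $p_1\ge\dots\ge p_r$, with $1\le r<q$, of integer powers of $1+\delta$ in $[1/(2q),\Phi_0]$. Its *prize* is $P:=\sum_bp_b$. For fixed $\delta$, the number $\Pi$ of patterns is polylogarithmic in $n$.

A tuple $(k_0,\dots,k_r)$ of terminals is *improving* for the pattern if

$$
k_a\notin K_{p_b}(k_b)\ \ \text{for }0\le a<b\le r,\qquad \phi(\{k_0,\dots,k_r\})\le(1-\delta)P. \tag{9}
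$$

A family of tuples is *disjoint* if, for each $b\ge1$, its members have distinct sets $K_{p_b}(k_b)$.

**Lemma 7.** *If $(1-3\delta)Z\ge(1+\delta)\ln4\cdot\mathrm{OPT}$, then some pattern has a disjoint family of $\nu$ improving tuples with $\nu P\ge\delta Z/\Pi$.*

*Proof.* Order the sets of (F4) so that $X_1$ contains $s$ and each later set meets an earlier one. Order the terminals by first appearance, with $s$ first. For $k\ne s$, let $p(k)$ be the largest $\sigma$ such that $k$ is the first element of $K_\sigma(k)$. The number of $k$ with $p(k)\ge\sigma$ equals the number of edges of $\mathcal S$ of weight at least $\sigma$. Hence $\sum_kp(k)=Z$.

Round each $p(k)$ down to a power of $1+\delta$. From each $X_i$ that contains new terminals, form a tuple. Its entry $k_0$ is an earlier terminal of $X_i$, or $s$ if $i=1$. The new terminals follow by decreasing rounded value, and these values form the pattern.

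Each $k_b$ with $b\ge1$ is first in $K_\sigma(k_b)$ for every $\sigma\le p_b$. This gives the first condition in (9). It also shows that the tuples with a common pattern form a disjoint family.

The prizes add up to at least $(1-\delta)Z$. By (F3) and (F4), the tuples that violate the second condition in (9) have total prize at most $(1-3\delta)Z/(1-\delta)\le(1-2\delta)Z$. So the improving tuples have total prize at least $\delta Z$. Choose the pattern with the largest share. □

**Lemma 8.** *If a pattern has a disjoint family of $\nu$ improving tuples, then a state with potential at most $\Phi-\delta\nu P/(6q^3)$ can be found in NC.*

*Proof.* List the improving tuples, and find a maximal disjoint family by a maximal independent set computation [14]. Each of its members blocks fewer than $q$ members of the assumed family. So it has $\nu'\ge\nu/q$ members.

Say that two members $(k_a)$ and $(k'_a)$ *conflict* if $k_a\in K_{p_b}(k'_b)$ for some $a<b$, or the same holds with their roles exchanged. Given the first tuple and the pair $a<b$, disjointness leaves at most one choice for the second. The conflict graph therefore has average degree at most $q^2$, and at least half of its vertices have degree at most $2q^2$. A maximal independent set among these has $\nu''\ge\nu'/(6q^2)$ tuples.

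For each of these tuples, add a component of least potential. Give the new witnesses weight $0$, keep a minimum spanning tree of the old and new witnesses, and delete the others. The result is a state.

Fix $\sigma>0$, and consider the sets $K_\sigma(k_b)$ over all chosen tuples and all $b\ge1$ with $p_b\ge\sigma$. They are distinct, and none contains an entry $k_0$. Indeed, if $k_a\in K_\sigma(k'_b)$ with $a\le b$ and $\sigma\le p_b$, then $k_a\in K_{p_b}(k'_b)$. For $a<b$, this contradicts (9) or the absence of conflicts. For $a=b$, it forces the two tuples to coincide.

The new witnesses join each of these sets to some $k_0$. So the number of tree edges of weight at least $\sigma$ falls by at least $\nu''|\{b:p_b\ge\sigma\}|$. Integrating over $\sigma$, the deleted old witnesses weigh at least $\nu''P$. The new components add at most $(1-\delta)\nu''P$ to $\Phi$, and the bound follows. □

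**Theorem 2.** *For each fixed $\varepsilon>0$ and polynomially bounded positive integer costs, a Steiner tree of cost at most $(\ln4+\varepsilon)\mathrm{OPT}$ can be computed in NC. The exponents in the work and depth may depend on $\varepsilon$.*

*Proof.* Compute all distances by repeated squaring, and all $\phi(X)$ by enumeration. In each round, run the procedure of Lemma 8 for all patterns and keep the state of least potential.

While the hypothesis of Lemma 7 holds, a round lowers $\Phi$ by at least $\delta^2\mathrm{OPT}/(6q^3\Pi)$. Since $\mathrm{OPT}\le\Phi\le2\,\mathrm{OPT}$, the hypothesis fails within $1+6q^3\Pi/\delta^2$ rounds. The cheapest state seen thus has

$$Z\le\frac{1+\delta}{1-3\delta}\,\ln4\cdot\mathrm{OPT}.$$

Expand its links into shortest paths and extract a tree containing $T$. Taking $\delta$ small enough gives the claim. □

## 7. Rectilinear instances with three terminals

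We now take $T=\{s,k_1,k_2\}$ and number the commodities $1$ and $2$.

### 7.1. Prescribing the optimal multipliers

Let $\mathcal D$ be a digraph without parallel arcs whose vertices are labelled by integer pairs $(X,Y)$. Put

$$\pi^1:=2X-Y,\qquad\pi^2:=2Y-X.$$

Suppose each arc of $\mathcal D$ has one of three types:

– *horizontal*: $|\nabla Y|<\frac12\nabla X$;

– *vertical*: $|\nabla X|<\frac12\nabla Y$;

– *diagonal*: $0<\frac12\nabla X<\nabla Y<2\nabla X$.

The signs of $(\nabla\pi^1,\nabla\pi^2)$ are then $(+,-)$, $(-,+)$ and $(+,+)$, respectively. In each case $\nabla\pi^1+\nabla\pi^2\ge1$, so $\mathcal D$ is acyclic.

Give the undirected edge underlying an arc $a$ of $\mathcal D$ the cost $\lambda_a(\pi)$. For $x\in\mathbb R^{E_d}$, let $x^1$ agree with $x$ on the horizontal and diagonal arcs of $\mathcal D$ and vanish elsewhere. Define $x^2$ likewise, using the vertical and diagonal arcs.

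**Lemma 9.** *Let $f^1,f^2\le x$ be unit flows from $s$ to $k_1,k_2$, and let $\gamma:=\langle c,x\rangle-\operatorname{val}(\pi)$. Then $\|x^i-f^i\|_1\le\gamma$ for $i=1,2$. A vector $x\ge0$ is feasible with cost $\operatorname{val}(\pi)$ if and only if it is supported on $\mathcal D$ and $x^1,x^2$ are such unit flows.*

*Proof.* Flow conservation gives

$$\gamma=\sum_{a\in E_d}\Big(c_ax_a-\sum_if^i_a\nabla_a\pi^i\Big).$$

The term of an arc $a$ of $\mathcal D$ equals $\sum_i|\nabla_a\pi^i|\,|x^i_a-f^i_a|$, where $|\nabla_a\pi^i|\ge1$. The term of its reverse $\bar a$ is at least $(\nabla_a\pi^1+\nabla_a\pi^2)\,x_{\bar a}\ge x_{\bar a}\ge f^i_{\bar a}$. Both assertions follow, the converse by taking $f^i=x^i$. □

### 7.2. Encoding a linear system

Let $M$ be a matrix with $q$ columns and entries in $\{0,\pm1\}$, and write $M=M^+-M^-$ for its positive and negative parts. Rewrite $My=0$ as

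$$
M^+y=M^-y',\qquad y=y'. \tag{10}
$$

Number the occurrences of variables in (10) by $e=1,\dots,R$, equation by equation, with left-hand occurrences first within each equation. Thus $R$ is $2q$ plus the number of nonzeros of $M$.

We draw $\mathcal D$ in and around a rectangle. The labels given below define the costs. They need not be the positions in the drawing.

*Columns.* Each variable has a directed path from the bottom side to the top side. Those of $y$ lie in the left half and those of $y'$ in the right half, in the order of their indices. The column of $y_j$ starts at label $(10j,0)$, and that of $y'_j$ at $(200R+10j,0)$. The $l$th column from the left ends at label $(0,1000R+l)$.

*Rows.* Each occurrence $e$ has a directed path running rightwards at height $e$. A left-hand occurrence runs from the left side, with label $(0,10e)$, to the middle line, with label $(100R+e,0)$. A right-hand occurrence runs from the middle line, with label $(100R+e,0)$, to the right side, with label $(1000R+e,0)$.

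*Ties.* Row $e$ shares one arc with the column of its variable, at the place where they cross. If that column starts at label $(X,0)$, the shared arc goes from label $(X-1,10e-1)$ to label $(X+1,10e+1)$.

*Buses.* The following directed paths join the ends of rows and columns.

– For each equation, one bus runs up the middle line through the ends of its rows.

– One bus runs rightwards along the bottom and then up the right side. Its last vertex is $k_1$.

– One bus runs up the left side and then rightwards along the top. Its last vertex is $k_2$.

*Source.* A last bus runs outside the rectangle, down the left side and along the bottom. It has one vertex for each column and each left-hand row, with an arc, called a *spoke*, to the start of that column or row. Its $l$th vertex has label $(l-1000R,\,l-1000R)$, and its first vertex is $s$.

In the *sparse* instance, the untied crossings of rows and columns are ignored. In the *planar* instance, each becomes a common vertex, with label $(X,10e)$.

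We check the types. Between consecutive crossings of a row or column, or from its start on a side to its first crossing, the main coordinate grows by at least $8$ and the other changes by at most $2$. The remaining row arcs have $\nabla X\ge90R$ and $|\nabla Y|\le11R$. The last arc of a column has $\nabla Y\ge989R$ and $|\nabla X|\le206R$. Along a spoke, both increments lie in $[998R,1205R]$. Therefore:

– the ties, the spokes and the source bus are diagonal;

– the other row arcs, the equation buses and the bus to $k_1$ are horizontal;

– the other column arcs and the bus to $k_2$ are vertical.

Let $y(x)_j$ be the value of $x$ on the spoke to the column of $y_j$. Put $\omega_j:=3+\sum_iM^+_{ij}$ and

$$
\mathcal Y:=\{y\ge0:\ My=0,\ \langle\omega,y\rangle=1\}.
$$

**Theorem 3.** *The sparse instance has $O(R)$ edges. The planar instance has $O(R^2)$ edges and maximum degree at most $4$. In both, the costs and $z:=\operatorname{val}(\pi)$ are positive integers of size $O(R)$, and:*

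*(i) $\mathrm{LP}\ge z$, with equality if and only if $\mathcal Y\ne\emptyset$;*

*(ii) in case of equality, $x\mapsto y(x)$ maps the optimal capacity vectors bijectively onto $\mathcal Y$;*

*(iii) every feasible $x$ with $\langle c,x\rangle\le z+\gamma$ satisfies $\|My(x)\|_1+|\langle\omega,y(x)\rangle-1|=O(R\gamma)$.*

*Proof.* The sizes can be read from the construction, and Lemma 9 gives $\mathrm{LP}\ge z$.

[(i), (ii)] Let $x$ be feasible with cost $z$, so that $x^1$ and $x^2$ are unit flows. Conservation of $x^2$ makes $x$ constant along each column and its spoke. Call these constants $y_j$ and $y'_j$. Conservation of $x^1$ makes $x$ constant along each row, including its spoke if it has one. An untied crossing does not affect this, because its row arcs and column arcs belong to different commodities.

The ties give each row the value of its variable. The equation buses then impose (10). The spokes carry one unit in total, which reads $\langle\omega,y\rangle=1$. Every bus arc carries a partial sum determined by $y$. Hence $y(x)\in\mathcal Y$, and $y(x)$ determines $x$.

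Conversely, take $y\in\mathcal Y$ and assign these values. They are nonnegative, because on an equation bus all inflows precede all outflows. The resulting $x^1$ and $x^2$ are unit flows, so Lemma 9 applies. Since $\mathcal D$ is acyclic, $x\le1$.

[(iii)] By Lemma 9, each $x^i$ violates the unit flow equations by at most $2\gamma$ in total. So $x$ varies by at most $2\gamma$ along a row or column, and each bus is balanced up to $2\gamma$. Every row or column of $y_j$ or $y'_j$ is linked to the spoke of $y_j$ through at most four rows and columns, and at most one bus, that of the equation $y_j=y'_j$. Its values are therefore within $O(\gamma)$ of $y(x)_j$. Summing the errors over the equation buses and the source bus gives the claim. □

### 7.3. Consequences

A *grid graph* is a finite induced subgraph of $\mathbb Z^2$, so holes are allowed.

**Corollary 1.**

*(i) Every nonempty rational polytope is projectively equivalent to the set of optimal capacity vectors of a planar instance of (1) with three terminals.*

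*(ii) Deciding whether $\mathrm{LP}\le z$ for a given integer $z$ is P-complete, even for unit-cost grid graphs with three terminals.*

*(iii) Suppose that a $(1+\varepsilon)$-optimal feasible $x$ can be computed for all three-terminal instances with work $m\log^{O(1)}(n/\varepsilon)$. Then for every $M$ with $\mathcal Y\neq\emptyset$ and every $\gamma\in(0,1)$, some $y\ge0$ satisfying the equations of $\mathcal Y$ up to total error $\gamma$ can be computed with work $R\log^{O(1)}(R/\gamma)$.*

*Proof.* [(i)] Up to affine equivalence, the polytope is $\{u\ge0:Au=b\}$ with integer data, where $Au=0$ and $u\ge0$ force $u=0$. Homogenize to $Au-bu_0=0$ with $u_0\ge0$. The equations $\xi'=\xi$ and $\xi''=\xi+\xi'$ double a variable $\xi$. So binary expansion of the coefficients gives a matrix $M$ with entries in $\{0,\pm1\}$, and $R$ is linear in the encoding length. The cone $\{y\ge0:My=0\}$ is linearly isomorphic to the cone over the polytope, and $\mathcal Y$ is a bounded cross-section of it. Apply Theorem 3(ii).

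[(ii)] The problem is in P, as a case of linear programming. Feasibility of linear inequalities in variables confined to $[0,1]$ is P-hard, by the usual encoding of circuit evaluation [11]. After adding slack variables, the construction in (i) gives $\mathcal Y\ne\emptyset$ exactly when the system is feasible. By Theorem 3(i), it remains to turn the planar instance into a grid graph.

Its drawing uses horizontal and vertical segments, if each tie is drawn along its row and the column bends back afterwards. We may therefore draw the edges as internally disjoint lattice paths. Let the integer $\Gamma=R^{O(1)}$ bound all their lengths and costs, and magnify the drawing by $\mu:=16\Gamma^2$.

The first unit segment of each edge now has length $\mu$. On its middle quarter stands a square of side $\mu/4$, which meets no other part of the drawing and no other such square. A comb-shaped detour in this square adds any even length up to $\mu^2/16=\mu\Gamma^2$. Use it to give each edge $e$ the length $\mu\Gamma c_e$. A further magnification by $2$ makes the drawing an induced subgraph of $\mathbb Z^2$.

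Subdividing an edge does not change LP, because each commodity has the same net flow on all its pieces. So the grid instance has value $2\mu\Gamma\cdot\mathrm{LP}$. All coordinates are computable in logarithmic space.

[(iii)] The sparse instance is built by sorting the occurrences, and it has $\mathrm{LP}=z=O(R)$. Apply Theorem 3(iii) with $\varepsilon$ a small multiple of $\gamma/R^2$. □

Thus, unless $\mathrm{P}=\mathrm{NC}$, the value of (1) cannot be computed exactly in NC, even on grids with holes. A work bound as in Theorem 1, but polylogarithmic in $1/\varepsilon$, would solve arbitrary sparse systems $\mathcal Y$ to high accuracy in nearly linear time. We do not know whether the factor $2^{O(1/\varepsilon)}$ in Theorem 1 can be replaced by a polynomial in $1/\varepsilon$.
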